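# Dimension-Free Stochastic Optimization by the Monte-Carlo Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of Monte-Carlo trials needed to find an $\varepsilon$-stationary point of a bounded smooth function of $n$ variables is studied. Let the function have oscillation at most $\Delta$, let its Hessian have Hilbert–Schmidt norm at most $L$, and let a trial have variance at most $K$. With $\kappa=L\Delta/\varepsilon^2\ge1$, order $\kappa^2(1+K\kappa^2/\Delta^2)$ trials suffice in every dimension. This order is optimal for large $\kappa$ and $n\ge\kappa^2$. The Hilbert–Schmidt condition is the exact threshold: for noisy trials, bounds $\sigma_1\ge\sigma_2\ge\dots$ on the singular values of the Hessian give a dimension-free complexity for all $\varepsilon$ if and only if $\sum\sigma_j^2<\infty$. A statistical stopping rule is given, with applications to parametrized measures and to design centering.

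**Key words:** Monte-Carlo method, derivative-free optimization, Hilbert–Schmidt norm, statistical stopping, design centering.

## 1. Introduction

Our subject is the problem

$$F(x)=\mathbf Ef(x,\omega)\to\min_{x\in R^n},\tag{1}$$

in which the distribution $P_x$ of $\omega$ may depend on $x$. A *trial* at $x$ returns $f(x,\omega)$ for a fresh $\omega$. Its variance is at most $K$, and $K=0$ means exact values. A point is *$\varepsilon$-stationary* if $|\nabla F(x)|\le\varepsilon$.

The number of trials needed to estimate $F(x)$ does not depend on $n$. We ask when the same is true of optimization.

Two approaches are closest to this question. The first is gradient search with Monte-Carlo estimators. Sakalauskas (2000) adjusts the sample size to the estimated gradient and stops by Hotelling's test of the optimality hypothesis. That test alone requires more than $n$ trials, and the standard bounds for random gradient estimators also contain the factor $n$ (Ghadimi and Lan, 2013; Duchi *et al.*, 2015; Nesterov and Spokoiny, 2017).

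The second approach replaces $n$ by an effective dimension, measured by the trace norm of the Hessian (Yue *et al.*, 2023; arXiv:2612.06907). Peng *et al.* (2026) show, using quadratic functions, that the trace factor is unavoidable when the objective is constrained by its initial gap rather than by its range. Two obstacles remain:

- the trace norm can be of order $\sqrt n$ even when $F$ is the probability of an event under independent Gaussian factors;
- a search with fewer than $n$ trials needs a different optimality test.

We show that for bounded objectives, such as probabilities, the deciding quantity is the Hilbert–Schmidt norm of the Hessian. Section 2 gives a dimension-free procedure, a matching lower bound, and the exact threshold. Section 3 gives a stopping rule. Section 4 shows that the Hilbert–Schmidt bound is automatic for broad classes of parametrized densities. Section 5 treats yield maximization with a log-concave pass probability, where the sharp dependence on dimension is $\sqrt n$.

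## 2. Monte-Carlo Search with Decreasing Smoothing

Let $\|A\|_q$ be the $\ell_q$ norm of the singular values of $A$, so that $\|A\|_2$ is the Hilbert–Schmidt (Frobenius) norm. The letter $\xi$ denotes a standard Gaussian vector in $R^n$, and a prime denotes transposition. Put

$$F_v(x)=\mathbf EF(x+\sqrt v\,\xi).$$

Let $\tilde F(y)$ be the average of $N$ trials at $y$, and define

$$D(x,v,\xi)=\frac{\tilde F(x+\sqrt v\,\xi)-\tilde F(x-\sqrt v\,\xi)}{2\sqrt v}.\tag{2}$$

Choose an initial point $x^0$, an initial variance $v_0=s>0$ and a number of iterations $T$. Set $\rho=\sqrt{s/(2T)}$. With independent $\xi^t$ and $\operatorname{sign}0=1$, iterate

$$x^{t+1}=x^t-\rho\,\xi^t\operatorname{sign}D(x^t,v_t,\xi^t),\qquad v_{t+1}=v_t-\rho^2.\tag{3}$$

If the procedure is stopped at time $t$, its answer is

$$\hat x=x^t+\sqrt{v_t}\,\xi\tag{4}$$

with a fresh $\xi$.

To second order, a random step changes the mean objective by $\frac12\rho^2\operatorname{tr}\nabla^2F$. This is how the dimension enters the usual analysis. In (3) the variance of each step is subtracted from the smoothing variance, and this contribution cancels exactly.

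The ingredients have precedents. Steps chosen by comparisons appear in Bergou *et al.* (2020), and smoothing that decreases during the search appears in Iwakiri *et al.* (2022). The cancellation is a discrete form of the heat martingale used in stochastic control and stochastic localization (Boué and Dupuis, 1998; Eldan, 2013). Hilbert–Schmidt conditions also occur in transformations of Gaussian measures (Ramer, 1974) and in Langevin sampling (Freund *et al.*, 2022).

**Theorem 1.** *Let $F\in C^2(R^n)$ satisfy $\sup F-\inf F\le\Delta$ and $\|\nabla^2F(x)\|_2\le L$ for all $x$. Stop (3) at an independent time uniform on $\{0,\dots,T-1\}$. Then*

$$\mathbf E|\nabla F(\hat x)|\le\frac{2\Delta}{\sqrt{sT}}+4L\sqrt s+4\sqrt{\frac K{Ns}}.\tag{5}$$

*In particular, let $\kappa=L\Delta/\varepsilon^2\ge1$ and*

$$s=\Big(\frac{\varepsilon}{20L}\Big)^2,\qquad T=\lceil(200\kappa)^2\rceil,\qquad N=\Big\lfloor\frac{20^4K\kappa^2}{\Delta^2}\Big\rfloor+1.\tag{6}$$

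*Then $\mathbf E|\nabla F(\hat x)|\le0.6\,\varepsilon$, and the number of trials is $O(\kappa^2(1+K\kappa^2/\Delta^2))$ for every $n$.*

Define the *complexity* of a class of problems as the least $M$ such that some method, using at most $M$ trials, returns an $\varepsilon$-stationary point with probability at least $2/3$ for every problem in the class. The method observes only the trial values. It may be randomized and adaptive, and may use any points of $R^n$.

**Theorem 2.** *Let $2\le q<\infty$ and $K\ge0$. Consider all problems with $F\in C^2(R^n)$, $\sup F-\inf F\le\Delta$, $\|\nabla^2F\|_q\le L$ everywhere, and trial variance at most $K$. Put*

$$\kappa=L\Delta/\varepsilon^2,\qquad\bar\kappa=\kappa\,n^{1/2-1/q}.$$

*If $\kappa$ exceeds a constant depending on $q$, and $n\ge\kappa^q$, then the complexity equals*

$$\bar\kappa^2\Big(1+\frac{K\bar\kappa^2}{\Delta^2}\Big)\tag{7}$$

*up to factors depending only on $q$.*

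Thus Theorem 1 is optimal. For $q=2$ and exact values the complexity is of order $\kappa^2$, the square of the classical iteration bound for gradient descent. For every $q>2$ it grows as a power of $n$. With noisy trials the threshold can be located exactly.

**Theorem 3.** *Fix $K>0$, $\Delta>0$ and $\sigma_1\ge\sigma_2\ge\dots\ge0$. Consider all problems with $F\in C^2(R^n)$, $\sup F-\inf F\le\Delta$ and trial variance at most $K$, such that the $j$-th largest singular value of $\nabla^2F(x)$ is at most $\sigma_j$ for all $x$ and $j\le n$.*

*If $\sum\sigma_j^2<\infty$, the complexity is bounded in $n$ for every $\varepsilon>0$. If $\sum\sigma_j^2=\infty$, it tends to infinity with $n$ for every $0<\varepsilon\le\sqrt{\sigma_1\Delta}/8$.*

For $\sigma_j=j^{-a}$, a bounded trace norm requires $a>1$, whereas the true threshold is $a>1/2$. All proofs are in the Appendix.

## 3. Statistical Testing of the Optimality Hypothesis

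Estimator (2) is approximately normal with mean zero and standard deviation $|\nabla F_v(x)|$. A few copies therefore reveal the length of the gradient without estimating its direction.

Fix $0<\mu<1$ and let $k=\lceil13\ln(T/\mu)\rceil$. Before step $t$, compute $k$ independent copies $D_1,\dots,D_k$ of (2) at $(x^t,v_t)$, using fresh directions and trials. Accept the optimality hypothesis if

$$\#\{j:\ |D_j|\le2\varepsilon\}>k/2.\tag{8}$$

Let $\theta$ be the first time $t<T$ of acceptance, with $\theta=T$ if there is none. Form the answer (4) at time $\theta$.

**Theorem 4.** *Under the conditions of Theorem 1, with parameters (6), the procedure uses at most $2NT(k+1)$ trials, and*

$$\mathbf P(\theta<T)\ge2/3,$$

$$\mathbf P\Big(\theta<T,\ |\nabla F(\hat x)|>\big(9+0.1\sqrt{\ln(1/\mu)}\big)\varepsilon\Big)\le2\mu,$$

$$\mathbf EF(\hat x)\le F_s(x^0)+\rho\varepsilon\mu.$$

A run without acceptance can be repeated. The last inequality is a descent property: up to a small term, the answer is on average no worse than a random perturbation of the initial point with variance $s$.

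## 4. Application to Parametrized Measures

Let the decision act through the density:

$$F(x)=\int f(\omega)\,p(x,\omega)\,d\omega,\qquad0\le f\le1.\tag{9}$$

Here $f$ is an arbitrary measurable function and $p$ is a positive density with respect to a fixed measure. We assume that $F\in C^2$, and that (9) and the normalization identities of the densities below may be differentiated twice under the integral sign.

**Theorem 5.** *In either of the following cases, $\|\nabla^2F\|_2\le L$ everywhere.*

*(a) The factors $\omega=(y_1,\dots,y_n)$ are generated in sequence, each with its own parameter:*

$$p(x,\omega)=\prod_{i=1}^np_i(x_i,y_i\mid y_1,\dots,y_{i-1}).$$

*Given the earlier factors, the second moments of $\partial_{x_i}p_i/p_i$ and $\partial^2_{x_i}p_i/p_i$ are at most $I_1$ and $I_2$, uniformly in $x$. Here $L=\frac12\sqrt{I_2+2I_1^2}$.*

*(b) The family is exponential, $p(x,\omega)\propto e^{x'\omega}p_0(\omega)$ with $\omega\in R^n$, and every $P_x$ satisfies $\operatorname{Var}h\le C_P\mathbf E|\nabla h|^2$ for smooth $h$. Here $L=C_P$.*

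*Consequently, $O(1+L^4/\varepsilon^8)$ trials give an $\varepsilon$-stationary point with probability at least $2/3$, for every $n$.*

Case (a) permits discrete and dependent factors. For example, binary decisions with logistic probabilities have $I_1,I_2\le1/4$.

No similar bound holds for the trace norm. If $\omega\sim N(x,I)$ and $f$ is the indicator of $|\omega|^2\le n$, then $\operatorname{tr}\nabla^2F(0)$ is asymptotic to $-\sqrt{n/\pi}$.

## 5. Design Centering Problem

In design centering one chooses nominal parameters $x$ to maximize the proportion of acceptable products (Soin and Spence, 1980; Antreich and Koblitz, 1982; Sakalauskas, 1997). In this section a trial is a simulation at chosen actual parameters $y$. It passes with probability $\varphi(y)$ and fails otherwise. Put

$$Y_v(x)=\mathbf E\varphi(x+\sqrt v\,\xi).$$

The yield under unit Gaussian tolerances is $Y=Y_1$. We assume that $\varphi$ is log-concave, which includes indicators of convex acceptance regions.

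Take $0<s\le1$, $\rho=\sqrt{s/T}$ and $v_0=1+s$. At iteration $t$ make one trial at $x^t+\sqrt{v_t}\,\xi^t$. Put $S_t=1$ if it passes and $S_t=-1$ otherwise, and set

$$x^{t+1}=x^t+\rho S_t\xi^t,\qquad v_{t+1}=v_t-\rho^2.\tag{10}$$

**Theorem 6.** *Let $\varphi:R^n\to[0,1]$ be log-concave and $y_0=Y_{1+s}(x^0)>0$. For every $z\in R^n$,*

$$\mathbf EY(x^T)\ge Y_{1+s}(z)-\frac{|z-x^0|^2+7s}{y_0^2\sqrt{sT}}.\tag{11}$$

This bound contains no dimension, but the competing design $z$ is evaluated at a slightly larger variance. The next theorem gives the price of removing that margin.

**Theorem 7.** *Let $R\ge1$ and $0<\varepsilon\le1/30$. Consider methods that guarantee*

$$\mathbf EY(\hat x)\ge\max_{|z-x^0|\le R}Y(z)-\varepsilon$$

*for every log-concave $\varphi$ with $Y(x^0)\ge1/5$. The answer $\hat x$ may be any point of $R^n$. There are absolute constants $c,C>0$ such that $C\sqrt n\,R^4/\varepsilon^3$ trials suffice for every $n$, and $c\sqrt n\,R^4/\varepsilon^3$ trials are necessary for $n\ge n_0(R,\varepsilon)$.*

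## 6. Discussion and Conclusions

For bounded objectives and noisy trials, the search for a stationary point shares the dimension independence of Monte-Carlo integration exactly when the bounds on the Hessian spectrum are square summable. Under a Hilbert–Schmidt bound, a simple comparison procedure attains the optimal number of trials in high dimension. Statistical stopping costs an additional logarithmic factor.

The results count trials; the arithmetic cost of an iteration is still proportional to $n$. The numerical constants have not been optimized. Theorems 1–5 concern stationarity and do not assert local minimality. Theorem 2 is a statement about a whole class, and a particular known density may permit a better power of $\varepsilon$. For $1<q<2$ the complexity is dimension-free by Theorem 1, but its exact order is not determined here.

## Appendix

For a random variable, $\|g\|=(\mathbf Eg^2)^{1/2}$. Conditional expectation given everything before step $t$ is denoted by $\mathbf E_t$.

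We use the standard Hermite decomposition (Bogachev, 1998). A square integrable function of $\xi$ is an orthogonal sum $g=\sum_{j\ge0}g_j$, where $g_j(-\xi)=(-1)^jg_j(\xi)$. Mehler's formula states that

$$\mathbf Eg\big(rz+\sqrt{1-r^2}\,\xi\big)=\sum_jr^jg_j(z),\qquad0\le r\le1.$$

If the first two derivatives of $g$ are square integrable, then

$$\mathbf E|\nabla g-\mathbf E\nabla g|^2=\sum_{j\ge2}j\|g_j\|^2,\qquad\mathbf E\|\nabla^2g\|_2^2=\sum_{j\ge2}j(j-1)\|g_j\|^2.$$

**Lemma 1.** *Let $F$ be bounded and measurable, and $g(\xi)=F(x+\sqrt v\,\xi)$. Then $g_0=F_v(x)$ and $g_1(\xi)=\sqrt v\,\nabla F_v(x)'\xi$. If $r=\rho/\sqrt v\le1$ and $S$ is any random sign, possibly dependent on $\xi$, then almost surely*

$$F_{v-\rho^2}(x+\rho S\xi)=\sum_{j\ \mathrm{even}}r^jg_j(\xi)+S\sum_{j\ \mathrm{odd}}r^jg_j(\xi).\tag{1A}$$

*If also $F\in C^2$ and $\|\nabla^2F\|_2\le L$, then*

$$\sum_{j\ge3}\|g_j\|^2\le\frac{v^2L^2}6,\qquad\mathbf E|\nabla F(x+\sqrt v\,\xi)-\nabla F_v(x)|^2\le vL^2.\tag{2A}$$

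*Proof.* Differentiating the Gaussian density gives $\mathbf E[g(\xi)\xi]=\sqrt v\,\nabla F_v(x)$, which identifies $g_1$. The left side of Mehler's formula equals $F_{v-\rho^2}(x+\rho z)$. Applying it at both $z=\xi$ and $z=-\xi$ gives (1A). The two derivative identities and $\|\nabla^2g\|_2\le vL$ give (2A). ∎

**Lemma 2.** *Under the conditions of Theorem 1, put*

$$\eta=L\sqrt s+\sqrt{K/(Ns)},\qquad G_t=|\nabla F_{v_t}(x^t)|.$$

*Conditionally on the past,*

$$\|D(x^t,v_t,\xi)-\nabla F_{v_t}(x^t)'\xi\|\le\eta,\tag{3A}$$

$$\mathbf E_tF_{v_{t+1}}(x^{t+1})\le F_{v_t}(x^t)-\rho\big(\tfrac34G_t-2\eta\big).\tag{4A}$$

*Proof.* Drop the index $t$, and note that $s/2\le v\le s$. Write $D=\ell+e$, where $\ell=\nabla F_v(x)'\xi$. The error $e$ is the sum of $v^{-1/2}\sum_{j\ge3,\ \mathrm{odd}}g_j$ and a sampling error with second moment at most $K/(2Nv)$. By (2A),

$$\|e\|\le L\sqrt{s/6}+\sqrt{K/(Ns)}.$$

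This proves (3A).

For $S=\operatorname{sign}D$ we have $S\ell=|D|-Se\ge|\ell|-2|e|$. Therefore

$$\mathbf E[S\ell]\ge\sqrt{2/\pi}\,G-2\|e\|.$$

Take expectations in (1A) with the sign $-S$. The even terms of positive degree have mean zero. The term of degree one contributes $-\rho\mathbf E[S\ell]$. By the Cauchy–Schwarz inequality and (2A), the remaining odd terms contribute at most $rvL/\sqrt6\le\rho L\sqrt{s/6}$. Since $\sqrt{2/\pi}>3/4$ and $3/\sqrt6<2$, we obtain (4A). ∎

### Proof of Theorem 1

Sum (4A) over $t<T$. Every $F_v$ takes values in $[\inf F,\sup F]$, and $\rho T=\sqrt{sT/2}$. Hence

$$\frac1T\sum_{t<T}\mathbf EG_t\le\frac{4\sqrt2}3\frac{\Delta}{\sqrt{sT}}+\frac83\eta.$$

By (2A), passing to the answer (4) adds at most $L\sqrt s\le\eta$ to the expected gradient norm. This gives (5). Under (6),

$$\eta\le\varepsilon/10,\qquad\sqrt{sT}\ge10\Delta/\varepsilon,\tag{5A}$$

so (5) is at most $0.6\,\varepsilon$. At most $2NT$ trials are used. ∎

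The lower bounds in Theorems 2 and 7 use a standard Gaussian conditioning calculation.

**Lemma 3.** *Let $u\sim N(0,I_d/n)$, $\delta>0$ and $\tau\ge0$. A bounded number of observations $\delta u'a_t+\tau\zeta_t$ is made, where the $\zeta_t$ are independent standard normal variables. The vectors $a_t$ depend on earlier observations and independent randomization, and $|a_t|^2\le n$. Suppose that the expected number of nonzero $a_t$ is at most $m$.*

*Given the observations and the randomization, $u$ has a law $N(\hat u,\Sigma)$ with $\Sigma\preceq I_d/n$, and*

$$\mathbf E|\hat u|^2\le\frac Jn,\qquad J=\frac{m\delta^2}{\delta^2+\tau^2}.$$

*Proof.* By induction the conditional law is Gaussian. An observation with vector $a$ subtracts

$$\frac{\delta^2\Sigma aa'\Sigma}{\delta^2a'\Sigma a+\tau^2}$$

from the covariance, with no change if the denominator vanishes. Since $|\Sigma a|^2\le a'\Sigma a/n$ and $a'\Sigma a\le1$, the trace falls by at most $\delta^2/(n(\delta^2+\tau^2))$. Finally, $\mathbf E|\hat u|^2=\mathbf E|u|^2-\mathbf E\operatorname{tr}\Sigma$. ∎

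### Proof of Theorem 2

Put $b=n^{1/q-1/2}$. Hölder's inequality gives $\|\nabla^2F\|_2\le L/b$. The upper bound follows from Theorem 1 at accuracy $\varepsilon/3$ and Markov's inequality.

*Construction.* Let $u\sim N(0,I_{2n}/n)$, and let $r_j$ be the length of its $j$-th pair of coordinates. The expectation of $\sum r_j^q$ is $b^q$ times a constant depending on $q$. So there is $B=B(q)>0$ such that

$$\Big(\sum_jr_j^q\Big)^{1/q}\le Bb\tag{6A}$$

with probability at least $0.99$. Assume $\kappa\ge4000(B+1)$ and $n\ge\kappa^q$, and set

$$\delta=\frac{400(B+1)}{\bar\kappa},\qquad\tau=\min\Big(1,\frac{\sqrt K}\Delta\Big),\qquad A=\frac\Delta2e^{-\tau^2/2},\qquad\lambda=\frac{10\varepsilon}{A\delta}.$$

Then $A\ge0.3\Delta$, $\delta\le b/10$, and $\delta^{-2}\le\bar\kappa^2\le n$. Define

$$\psi(x)=(\cos\lambda x_1,\sin\lambda x_1,\dots,\cos\lambda x_n,\sin\lambda x_n),$$

$$H(x)=u'\psi(x),\qquad F(x)=A\sin(\delta H(x)).$$

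The oscillation of $F$ is at most $\Delta$, and $|\psi(x)|^2=n$.

Put $\beta=1$ if $K\le\Delta^2$ and $\beta=\Delta^2/K$ otherwise. With probability $\beta$ a trial returns

$$\frac{\Delta}{2\beta}\sin(\delta H(x)+\tau\zeta),$$

where $\zeta$ is standard normal; otherwise it returns zero. Its mean is $F(x)$. If $K\le\Delta^2$, its variance is at most $\Delta^2\tau^2/4\le K$. If $K>\Delta^2$, its second moment is at most $\Delta^2/(4\beta)\le K$.

*Smoothness.* Since $\operatorname{Var}|u|^2=4/n$, Chebyshev's inequality gives

$$1.95\le|u|^2\le2.05\tag{7A}$$

with probability at least $0.99$. Let $\Pi_x$ be the orthogonal projection of rank $n$ that projects the $j$-th pair of coordinates onto $(\cos\lambda x_j,\sin\lambda x_j)$. Then

$$|\nabla H(x)|^2=\lambda^2\big(|u|^2-|\Pi_xu|^2\big).$$

The Hessian of $H$ is diagonal, with entries at most $\lambda^2r_j$ in absolute value. Under (6A) and (7A), for all $x$,

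$$\|\nabla^2F(x)\|_q\le A\delta\lambda^2(Bb+\delta|u|^2)\le\frac{100\varepsilon^2(B+1)b}{A\delta}=\frac{L\Delta}{4A}\le L.$$

The problem then belongs to the class.

*Failure of any method.* Consider a method with $M$ trials and answer $\hat x$. Its data are functions of the observations and randomization of Lemma 3, with $m=\beta M$. Suppose that $J\le\delta^{-2}/100$. Conditioning on those observations gives

$$\mathbf E[\delta^2H(\hat x)^2]\le\delta^2(J+1)\le0.02,\qquad\mathbf E|\Pi_{\hat x}u|^2\le J/n+1\le1.01.$$

By Markov's inequality, the events (6A), (7A), $|\delta H(\hat x)|\le1$ and $|\Pi_{\hat x}u|^2\le1.9$ hold together with probability at least

$$1-0.01-0.01-0.02-1.01/1.9>0.42.$$

On their intersection the problem belongs to the class, and

$$|\nabla F(\hat x)|\ge10\varepsilon\cos(1)\sqrt{0.05}>\varepsilon.$$

So the method fails with probability above $1/3$ on some problem of the class. A successful method must therefore have $J>\delta^{-2}/100$, that is,

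$$M>\frac{1+\tau^2/\delta^2}{100\beta\delta^2}\ge\frac1{100\delta^2}\Big(1+\frac K{\Delta^2\delta^2}\Big).$$

This is the lower bound in (7). ∎

### Proof of Theorem 3

The first assertion follows from Theorem 1.

For the second, let $\Lambda^2=\sum_{j=2}^n\sigma_j^2\to\infty$ and $\lambda=\Lambda/(8\varepsilon)$. With independent phases $\alpha_j$ uniform on $[0,2\pi]$, put

$$H(x)=\frac1{\Delta\lambda^2}\sum_{j=2}^n\sigma_j\cos(\lambda x_j+\alpha_j),\qquad F=\frac\Delta2\sin H.$$

The Hessian of $F$ is the sum of two matrices. One is diagonal, with entries bounded in absolute value by $0,\sigma_2/2,\dots,\sigma_n/2$. The other has rank at most one and norm at most $32\varepsilon^2/\Delta\le\sigma_1/2$. By Weyl's inequalities, the singular values of the sum obey the required bounds for all phases.

Put $Q(x)=\Lambda^{-2}\sum_{j=2}^n\sigma_j^2\sin^2(\lambda x_j+\alpha_j)$. Then

$$|\nabla F(x)|=4\varepsilon\,|\cos H(x)|\sqrt{Q(x)},$$

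which exceeds $\varepsilon$ if $|H(x)|\le1$ and $Q(x)\ge1/4$. For each fixed $x$,

$$\mathbf EH(x)^2=\frac{(8\varepsilon)^4}{2\Delta^2\Lambda^2},\qquad\mathbf EQ(x)=\frac12,\qquad\operatorname{Var}Q(x)\le\frac{\sigma_1^2}{\Lambda^2}.$$

Thus $x$ is $\varepsilon$-stationary with probability at most $C/\Lambda^2$, where $C$ depends on neither $x$ nor $n$.

Let a trial return an unbiased random rounding of $F(x)$ to a neighbouring multiple of $\sqrt K$. Its variance is at most $K$, and its values lie in a fixed set of at most $m=\Delta/\sqrt K+3$ elements. Once the internal randomness of a method with $M$ trials is fixed, it has at most $m^M$ possible answers. Its success probability, averaged over the phases, is at most $Cm^M/\Lambda^2$. Success probability $2/3$ therefore forces $M\to\infty$. ∎

### Proof of Theorem 4

By (3A) and (5A), each $D_j$ is within $\varepsilon/2$ of an $N(0,G_t^2)$ variable, except with probability at most $0.04$. Consequently $\mathbf P(|D_j|\le2\varepsilon)$ is at least $0.7$ if $G_t\le\varepsilon$, and at most $0.3$ if $G_t\ge8\varepsilon$. By Hoeffding's inequality, rejection in the first case and acceptance in the second each have conditional probability at most $e^{-0.08k}\le\mu/T$.

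It follows that $\mathbf P(\theta<T,\ G_\theta\ge8\varepsilon)\le\mu$. For $v\le s$, the function

$$\xi\mapsto|\nabla F(x+\sqrt v\,\xi)-\nabla F_v(x)|$$

has mean and Lipschitz constant at most $L\sqrt s=\varepsilon/20$. By Gaussian concentration it exceeds $(1+\sqrt{2\ln(1/\mu)})\varepsilon/20$ with probability at most $\mu$. This proves the second assertion.

The event $\theta>t$ is determined before step $t$. The factor $\frac34G_t-2\eta$ in (4A) is at least $0.55\varepsilon$ when $G_t>\varepsilon$, and is always at least $-0.2\varepsilon$. Also $\mathbf P(\theta>t,\ G_t\le\varepsilon)\le\mu/T$. Summing (4A) up to time $\theta$ gives

$$\mathbf EF(\hat x)=\mathbf EF_{v_\theta}(x^\theta)\le F_s(x^0)-\rho\varepsilon\,(0.55\,\mathbf E\theta-0.75\mu).$$

This proves the third assertion.

By (5A), $\Delta/(\rho\varepsilon)\le0.142\,T$. Since $T\ge40000$, the last display also gives $\mathbf E\theta\le T/3$. Markov's inequality proves the first assertion. ∎

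### Proof of Theorem 5

For a symmetric matrix $C$ put $W=\operatorname{tr}(C\nabla_x^2p)/p$. Then $\mathbf EW=0$ and

$$|\operatorname{tr}(C\nabla^2F)|=|\mathbf E[(f-\tfrac12)W]|\le\tfrac12\|W\|.$$

By duality it suffices to prove $\|W\|\le2L\|C\|_2$.

(a) The variables $a_i=\partial_{x_i}p_i/p_i$ and $b_i=\partial^2_{x_i}p_i/p_i$ have mean zero given the earlier factors, and

$$W=\sum_iC_{ii}b_i+2\sum_ja_j\sum_{i<j}C_{ij}a_i.$$

Each sum, including the inner one, consists of martingale differences. Hence

$$\|W\|\le\Big(I_2\sum_iC_{ii}^2\Big)^{1/2}+\Big(2I_1^2\sum_{i\ne j}C_{ij}^2\Big)^{1/2}\le\sqrt{I_2+2I_1^2}\,\|C\|_2.$$

(b) Put $w=\omega-\mathbf E\omega$. Then $W=w'Cw-\mathbf E[w'Cw]$. Apply the assumed inequality first to this quadratic function and then to linear functions:

$$\|W\|^2\le4C_P\mathbf E|Cw|^2\le4C_P^2\|C\|_2^2.$$

The number of trials follows from Markov's inequality and Theorem 1 at accuracy $\varepsilon/3$, with $\Delta=1$, $K=1/4$ and $\max(L,\varepsilon^2)$ in place of $L$. ∎

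### Proof of Theorem 6

*The yield rarely falls far.* Put $V_t=Y_{v_t}(x^t)$, so that $V_0=y_0$ and $V_T=Y(x^T)$. Apply Lemma 1 to $g(\xi)=\varphi(x^t+\sqrt{v_t}\,\xi)$. Here $r\le\rho\le1$, $\operatorname{Var}g\le1/4$, and the mean of $S_t$ given the past and $\xi^t$ is $2g(\xi^t)-1$. Formula (1A) gives

$$d_t:=\mathbf E_t(V_{t+1}-V_t)=2\sum_{j\ \mathrm{odd}}r^j\|g_j\|^2\ge0,$$

$$\mathbf E_t(V_{t+1}-V_t)^2\le2\sum_{j\ge1}r^{2j}\|g_j\|^2\le\rho^4/2+\rho d_t.$$

Thus $V_t$ is a submartingale and $\mathbf E\sum d_t\le1$. Its martingale part has second moment at most $T\rho^4/2+\rho\le3\rho/2$. By Chebyshev's inequality, for every $t\le T$,

$$\mathbf P(V_t<y_0/2)\le6\rho/y_0^2.\tag{8A}$$

*A moving competitor.* We use the inequality of Talagrand (1996): if $X$ has density $h$ with respect to the standard Gaussian measure $\gamma$, it can be coupled with $Z\sim\gamma$ so that $\mathbf E|X-Z|^2\le2\int h\ln h\,d\gamma$.

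Given the past, $S_t\xi^t$ has density $g(w)+1-g(-w)\le2$ with respect to $\gamma$. Hence we can write

$$S_t\xi^t=Z^t+U^t,\qquad\mathbf E_tU^t=2\sqrt{v_t}\,\nabla Y_{v_t}(x^t),\qquad\mathbf E_t|U^t|^2\le2,$$

where $Z^t$ is conditionally standard Gaussian. The coupling can be chosen measurably in $x^t$ (Villani, 2009, Corollary 5.22). It is used only in the proof.

Let $z^0=z$ and $z^{t+1}=z^t+\rho Z^t$. Then $M_t=Y_{v_t}(z^t)$ is a martingale. For $e^t=z^t-x^t$ we have $e^{t+1}=e^t-\rho U^t$, so

$$\mathbf E_t|e^{t+1}|^2\le|e^t|^2-4\rho\sqrt{v_t}\,\nabla Y_{v_t}(x^t)'e^t+2\rho^2.\tag{9A}$$

*Comparison.* Let $\theta$ be the first time at which $V_t\ge M_t$, with $\theta=\infty$ if there is none. A convolution of log-concave functions is log-concave (Prékopa, 1973). Hence for $t<\theta$,

$$\nabla Y_{v_t}(x^t)'e^t\ge V_t\ln(M_t/V_t)\ge V_t(M_t-V_t)\ge0.$$

Sum (9A) up to time $\min(\theta,T)$, using $v_t\ge1$. It follows that some $t<T$ satisfies

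$$\mathbf E[V_t(M_t-V_t);\ \theta>t]\le\frac{|z-x^0|^2+2s}{4\sqrt{sT}}.$$

Since $V-M$ is a submartingale, $\mathbf E[M_t-V_t;\ \theta\le t]\le0$. Together with (8A) this gives

$$M_0-\mathbf EV_T\le\mathbf E[M_t-V_t;\ \theta>t]\le\frac{|z-x^0|^2+2s}{2y_0\sqrt{sT}}+\frac{6\rho}{y_0^2}.$$

As $\rho=s/\sqrt{sT}$ and $y_0\le1$, inequality (11) follows. ∎

### Proof of Theorem 7

*Upper bound.* For $v\ge1$,

$$|\partial_vY_v(x)|=\frac1{2v}\Big|\mathbf E\big[(\varphi(x+\sqrt v\,\xi)-\tfrac12)(|\xi|^2-n)\big]\Big|\le\sqrt{n/8}.$$

With $s=\varepsilon/\sqrt n$ we get $|Y_{1+s}-Y|\le\varepsilon/2$ and $y_0\ge1/10$. By (11), $T=\lceil1600^2\sqrt n\,R^4/\varepsilon^3\rceil$ trials suffice.

*Lower bound.* Let $x^0=0$, $\delta=30\varepsilon/R\le1$ and $u\sim N(0,I_n/n)$. With $\Phi$ the standard normal distribution function, take the log-concave function

$$\varphi(y)=\Phi(\delta u'y)\,\mathbf 1\{|y|^2\le n\}.$$

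Put $a(x)=|x|^2/\sqrt{2n}$. We claim that, uniformly in $x$ and $u\ne0$, as $n\to\infty$,

$$Y(x)=\Phi(-a(x))\,\mathbf E_\xi\Phi(\delta u'(x+\xi))+o(1).\tag{10A}$$

For $|x|>n^{1/3}$ both $Y(x)$ and $\Phi(-a(x))$ are $o(1)$, by Chebyshev's inequality. For $|x|\le n^{1/3}$, let $\xi^\perp$ be the component of $\xi$ orthogonal to $u$. Then

$$\frac{|x+\xi|^2-n}{\sqrt{2n}}=a(x)+\frac{|\xi^\perp|^2-n}{\sqrt{2n}}+e,\qquad\mathbf E|e|=O(n^{-1/6}).$$

The middle term on the right is independent of $u'\xi$ and converges in law to $N(0,1)$. This proves (10A).

In particular, $Y(0)=1/4+o(1)$, so the problem is admissible for large $n$. Now take $z=Ru/|u|$. Since $|u|\to1$ in probability, and $\Phi(t)\ge\frac12+0.34t$ on $[0,1]$,

$$\mathbf E\max_{|z|\le R}Y(z)\ge\frac12\Phi\Big(\frac{\delta R}{\sqrt{1+\delta^2}}\Big)-o(1)\ge\frac14+3.5\varepsilon-o(1).\tag{11A}$$

Suppose that a method uses $M\le10\varepsilon\sqrt n/\delta^4$ trials. Trials outside the ball $|y|^2\le n$ carry no information. A trial inside it is determined by the sign of $\delta u'y+\zeta$, with $\zeta$ standard normal. Lemma 3 gives $\mathbf E|\hat u|^2\le M\delta^2/n=o(1)$.

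Given the observations and $\xi$, the variable $u'(\hat x+\xi)$ is Gaussian with mean $\hat u'(\hat x+\xi)$. So the mean of $\Phi(\delta u'(\hat x+\xi))$ given the observations is at most

$$\tfrac12+\tfrac12\delta|\hat u|(|\hat x|+1).$$

Put $a=a(\hat x)$ and $w=\delta|\hat u|(2n)^{1/4}$, so that $\delta|\hat u||\hat x|=w\sqrt a$. Log-concavity of $\Phi$ gives $\Phi(-a)\le\frac12e^{-a/2}\le1/(2+a)$. Therefore

$$\frac{1+w\sqrt a}2\,\Phi(-a)\le\frac14\cdot\frac{1+w^2/2+a/2}{1+a/2}\le\frac14+\frac{w^2}8.$$

By (10A),

$$\mathbf EY(\hat x)\le\frac14+\frac{\sqrt2\,M\delta^4}{8\sqrt n}+o(1)\le\frac14+2\varepsilon+o(1).$$

For large $n$, this and (11A) contradict the required guarantee. Hence $M>10\varepsilon\sqrt n/\delta^4=c\sqrt n\,R^4/\varepsilon^3$, with $c=10/30^4$. ∎
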